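# Von Mises mixtures as reference densities for circular data: the plug-in property under a concentration bound and the price of BIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Popular bandwidth selectors for circular data replace the unknown density by a von Mises mixture, fitted by maximum likelihood with a number of components chosen by an information criterion. We develop a nonparametric theory for such fits. The density is Hölder smooth of order $s$ and bounded away from zero, but need not be a mixture. The fit is a global maximiser of the criterion under a suitable growing bound on the concentrations. If each component is charged $\lambda_n=O(\log n)$ and $s>1/2$, the fitted mixture reproduces the sample means of all functions in a Hölder ball of order greater than $1/2$, up to an error $O_p((\lambda_n/n)^{1/2})+o_p(n^{-1/2})$. The resulting bandwidth is consistent at non-uniform densities with $s>2$. For $s>9/2$ its relative error is of order $n^{-1/2}$ with AIC and $(\log n/n)^{1/2}$ with BIC, and it is asymptotically efficient when $\lambda_n\to0$. The BIC rate is exact in the worst case, and the BIC selector fails to be root-$n$ consistent on a residual set of positive, infinitely differentiable densities.

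KEYWORDS: Circular data; Bandwidth selection; Finite mixtures; Information criteria; Plug-in property.

AMS 2010 SUBJECT CLASSIFICATIONS: 62G07, 62G20, 62H11

## 1 Introduction

Let $X_1,\dots,X_n$ be independent angles with a common density $f$, regarded as a $2\pi$-periodic function. If $f$ is smooth and not uniform, the asymptotically optimal bandwidth of a circular kernel density estimator is

$$h^*=\boldsymbol c\,\theta_2(f)^{-1/5}n^{-1/5},\qquad \theta_2(f)=\int_0^{2\pi}f''(\theta)^2d\theta,$$

where $\boldsymbol c$ depends only on the kernel (Tenreiro 2022, Theorems 5 and 6). A reference density rule fits a density $\hat f$ to the data and takes

$$\hat h=\boldsymbol c\,\theta_2(\hat f)^{-1/5}n^{-1/5}.\tag{1}$$

Oliveira, Crujeiras, and Rodríguez-Casal (2012) proposed to take for $\hat f$ a von Mises mixture whose order is chosen by Akaike's criterion (AIC). García-Portugués (2013) used the Bayesian criterion (BIC). For linear data the idea appears in Ćwik and Koronacki (1997).

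Tenreiro (2022, Section 4) observed that these rules come with no guarantee that $\hat h/h^*\to1$ over a large class of densities. He replaced the mixture by a Fourier series and obtained the relative rate $n^{-1/2}$. This leaves open whether a fitted mixture can do the same. The question matters beyond bandwidth selection, since it asks whether a mixture selected by an information criterion may be substituted for the truth when the truth is not a mixture.

The first purpose of this paper is to answer that question for positive smooth densities and mixtures with bounded concentrations. Let $\lambda_n$ be the penalty per component. In Section 3 we prove, under the conditions given there, that

$$\sup_{\varphi}\ \sqrt n\,\Big|\int\varphi\hat f-\frac1n\sum_{i=1}^n\varphi(X_i)\Big|\le C\sqrt{\lambda_n}+o_p(1),$$

where $\varphi$ ranges over a Hölder ball of order greater than $1/2$. This is the plug-in property of Bickel and Ritov (2003), up to a term governed by the penalty. It extends to nonlinear integral functionals of $f$ and its derivatives. The second purpose is to show that this term cannot be discarded. On the same models, AIC gives a root-$n$ bandwidth selector and BIC does not.

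Known convergence rates for sieves of normal mixtures are mainly in Hellinger distance (Genovese and Wasserman 2000; Ghosal and van der Vaart 2001; Maugis-Rabusseau and Michel 2013). They are polynomially slower than $n^{-1/2}$ on Hölder classes. Keribin (2000) and Gassiat and van Handel (2013) study the selected order when the truth is a finite mixture. Plug-in results for likelihood estimators are available for sieves whose tangent spaces approximate the influence function (Shen 1997), for Sobolev balls (Nickl 2007), and for unpenalised mixtures with a fixed kernel (van de Geer 1997). For kernel estimators, see Cattaneo and Jansson (2022). We know of no such result for a mixture whose order is selected from the data and whose model is misspecified at every order.

Section 2 defines the fit and gives its rates of convergence. Section 3 establishes the plug-in property, Section 4 applies it to (1), and Section 5 contains the lower bound for BIC. Conclusions are drawn in Section 6, and the proofs are collected in Section 7.

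## 2 Mixture reference densities

Integrals are over one period, and $\|\cdot\|$ is the $L_2$ norm. For $s>0$, we write $\|u\|_{(s)}$ for the Hölder norm of a periodic function with $\lceil s\rceil-1$ derivatives, the last of which satisfies a Lipschitz condition of order $s-\lceil s\rceil+1$. Let $\Sigma(s,B)$ be the class of densities with $\|f\|_{(s)}\le B$ and $f\ge1/B$. We put

$$P_n\varphi=\frac1n\sum_{i=1}^n\varphi(X_i),\qquad P\varphi=\int\varphi f.$$

### 2.1 The penalised fit

Let

$$q_{\mu,\kappa}(\theta)=\frac{\exp(\kappa\cos(\theta-\mu))}{2\pi I_0(\kappa)}$$

be the von Mises density. Denote by $\mathscr G(M,\kappa)$ the set of mixtures of at most $M$ such densities, all with concentration at most $\kappa$. With $\mathcal L_n(g)=\sum_i\log g(X_i)$, let $(\hat M,\hat f)$ be any measurable maximiser of

$$\mathcal L_n(g)-\lambda_nM,\qquad g\in\mathscr G(M,\kappa_n(M)),\tag{2}$$

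where $0\le\lambda_n=O(\log n)$. A mixture of order $M$ has $3M-1$ parameters, so AIC corresponds to $\lambda_n=3$ and BIC to $\lambda_n=\frac32\log n$.

Some constraint is unavoidable, because the likelihood is unbounded as soon as $M\ge2$. We assume one of the following.

(C.1) $\lambda_n>0$, $\ 1\le M\le\sqrt n/\lambda_n$, and $\kappa_n(M)=\max\{b_n,\lambda_nM/\log n\}^2$, where $b_n=\exp(\sqrt{\log n})$.

(C.2) $M\ge1$ is unrestricted and $\kappa_n(M)=b_n^2$, where $b_n=n^\xi$ for some $0<\xi<1/2$.

Condition (C.2) is the usual lower bound on the component scales. It allows $\lambda_n=0$, which gives the nonparametric maximum likelihood estimator. Condition (C.1) admits narrower components as the order increases, and involves no exponent to be chosen. The maximum in (2) is attained by compactness, since by Carathéodory's theorem $n+1$ components suffice to produce any value of the likelihood.

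### 2.2 Estimation of the density and its derivatives

Put $\nu_n=(n/\log^2n)^{1/(2s+1)}$ under (C.1), and $\nu_n=n^\xi$ under (C.2). In both cases let

$$\varepsilon_n^2=\nu_n^{-2s}+n^{-1}\nu_n\log^2n.$$

In Theorems 1–3, probability statements and the symbols $O_p$ and $o_p$ are uniform over $f\in\Sigma(s,B)$.

**Theorem 1.** *Let $s>1/2$, and assume (C.1) or (C.2). There is a constant $C$ such that the following hold with probability tending to one. We have $\lambda_n\hat M\le Cn\varepsilon_n^2$, the concentrations of $\hat f$ are at most $C(\nu_n\log n)^2$, and, for every integer $0\le j<s$,*

$$\|\hat f^{(j)}-f^{(j)}\|\le C(\nu_n\log^2n)^{j}\varepsilon_n,\qquad \|\hat f^{(j)}-f^{(j)}\|_\infty\le C(\nu_n\log^2n)^{j+1/2}\varepsilon_n.$$

Under (C.1) the fit does not depend on $s$. It estimates every derivative in $L_2$ at the usual optimal rate $n^{-(s-j)/(2s+1)}$, up to a power of $\log n$. The result holds with the actual constants of AIC and BIC.

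## 3 The plug-in property

Theorem 1 alone gives an error of order $\varepsilon_n$ for a linear functional, which is much larger than $n^{-1/2}$. The score equations do not fill this gap. They concern only the components already in the fit, and these may be very few. Our main result shows that the error is nevertheless nearly parametric.

**Theorem 2.** *Let $s>1/2$ and $t>1/2$. Assume (C.1), or (C.2) with $\xi\ge1/(2s+1)$. There is a constant $C$ such that*

$$\sup_{\|\varphi\|_{(t)}\le1}\sqrt n\,\Big|\int\varphi\hat f-P_n\varphi\Big|\le C\sqrt{\lambda_n}+o_p(1).$$

Taking $t=1$, we see that the Wasserstein distance of order one between the fitted mixture and the empirical distribution is $O_p((\lambda_n/n)^{1/2})+o_p(n^{-1/2})$.

The proof uses the components that the criterion has rejected. Since adding them does not improve (2), the directional derivative of the likelihood towards them is small. For $\lambda_n=0$ this is the gradient inequality of Lindsay (1983). For $\lambda_n>0$, adding an accurate mixture approximation of a given direction would incur too large a penalty. We add a few randomly drawn components instead, following the device of Maurey (see Pisier 1981) that Li and Barron (2000) applied to mixture likelihoods. The resulting inequalities are one-sided. They become two-sided when small perturbations of $f$ are written as sums of nonnegative pieces, one for each scale.

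Consider now

$$T(f)=\int\psi\big(\theta,f(\theta),f'(\theta),\dots,f^{(k)}(\theta)\big)d\theta,$$

where $\psi$ is periodic in $\theta$ and infinitely differentiable on $\mathbb R\times\,]0,\infty[\,\times\mathbb R^k$. Let $\psi_j$ be its partial derivative with respect to the argument $f^{(j)}$, and put

$$\varphi_f=\sum_{j=0}^k(-1)^j\frac{d^j}{d\theta^j}\,\psi_j\big(\theta,f(\theta),\dots,f^{(k)}(\theta)\big).$$

**Theorem 3.** *Let $s>2k+1/2$. Assume (C.1), or (C.2) with $1/(2s+1)\le\xi<1/(4k+2)$. Then*

$$\sqrt n\,\big(T(\hat f)-T(f)\big)=\sqrt n\,(P_n-P)\varphi_f+O_p\big(\sqrt{\lambda_n}\big)+o_p(1).$$

The function $\varphi_f-P\varphi_f$ is the efficient influence function of $T$. Thus, under (C.1) with $\lambda_n\to0$, a single finite mixture is adaptive in the sense of Theorem 1 and efficient for every such functional with $2k+1/2<s$. Examples are the entropy, the Fisher information and the curvature. Neither sample splitting nor a correction specific to $T$ is required.

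## 4 Mixture-based plug-in bandwidth selectors

We return to the selector (1), with $\hat h=\infty$ if $\theta_2(\hat f)=0$.

**Theorem 4.** *Let $f\in\Sigma(s,B)$, with $s>2$, be different from the uniform density.*

a) Consistency. *Under (C.1), or (C.2) with $\xi<1/5$, we have $\hat h/h^*\xrightarrow{p}1$.*

b) Rates of convergence. *Under (C.1), if $s\le9/2$, then for every $\eta>0$*

$$\hat h/h^*-1=O_p\big(n^{-2(s-2)/(2s+1)+\eta}\big).$$

*If $s>9/2$, then under (C.1), or (C.2) with $1/(2s+1)\le\xi<1/10$,*

$$\hat h/h^*-1=O_p\big(\sqrt{(1+\lambda_n)/n}\,\big).\tag{3}$$

c) Asymptotic normality. *If the conditions for (3) hold and $\lambda_n\to0$, then*

$$\sqrt n\Big(\frac{\hat h}{h^*}-1\Big)\xrightarrow{d}N\Big(0,\ \frac{4\operatorname{Var}f^{(4)}(X_1)}{25\,\theta_2(f)^2}\Big).$$

*Parts a) and b) are uniform over subsets of $\Sigma(s,B)$ on which $\theta_2(f)$ is bounded away from zero.*

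By (3), AIC gives the rate $n^{-1/2}$ and BIC the rate $(\log n/n)^{1/2}$. The threshold $9/2$ and the variance in c) are those of the Fourier series selector in Tenreiro (2022, Theorem 7). The variance is the circular form of the bound of Fan and Marron (1992).

For $s\le9/2$ we obtain, up to $n^\eta$ and without knowing $s$, the best rate that Tenreiro's theorem gives when its truncation point is tuned to $s$. That rate is not minimax for $\theta_2(f)$, since bias-corrected estimators reach $n^{-1/2}$ for $s>17/4$ (Bickel and Ritov 1988).

## 5 The price of BIC

The next result shows that the logarithm in the BIC rate is a feature of the selector itself. We equip the set of strictly positive, infinitely differentiable densities with the topology of uniform convergence of all derivatives. This is a Baire space. A subset is called residual if it contains a countable intersection of dense open sets.

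**Theorem 5.** *Let $\lambda_n=\frac32\log n$. Assume (C.1), or (C.2) with $\xi<1/10$.*

a) Local lower bound. *For every non-uniform finite von Mises mixture $f_0$, there are an analytic periodic function $u$ with $\int u=0$ and a constant $c>0$ such that, when sampling from $f_n=f_0+(\log n/n)^{1/2}u$,*

$$\mathrm P\Big(\big|\hat h/h^*(f_n)-1\big|\ge c\sqrt{\log n/n}\Big)\to1.$$

b) Failure at fixed densities. *For every positive sequence $a_n=o(\sqrt{\log n})$, the densities $f$ for which*

$$\limsup_{n\to\infty}\mathrm P_f\big(\sqrt n\,|\hat h/h^*(f)-1|>a_n\big)=1$$

*form a residual set.*

Part a) shows that (3) is sharp for BIC, and hence that the term $\sqrt{\lambda_n}$ in Theorem 2 cannot be reduced in order for that criterion. Part b), with $a_n\to\infty$, shows that the root-$n$ property fails even for a fixed smooth density.

The mechanism is the one familiar from consistent selection among parametric models (Leeb and Pötscher 2005). The criterion ignores a departure from the model that is larger than the sampling error. Here it must also be shown that the departure is not picked up by one of the many narrow components available to the fit.

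## 6 Conclusions

For positive smooth densities, mixture reference rules are valid nonparametric procedures once their order may grow and their concentrations are bounded as in Section 2. Their accuracy for smooth functionals is controlled by the penalty per component. Under the conditions for (3), a vanishing penalty gives an efficient bandwidth, AIC gives a root-$n$ bandwidth, and BIC loses exactly a factor $\sqrt{\log n}$ in the worst case.

Our results do not cover local maxima returned by the EM algorithm, a fixed upper limit on the order, or densities with zeros. Nor do they cover the variant of García-Portugués (2013) that minimises the exact risk under $\hat f$. Whether the AIC selector is efficient remains open.

## 7 Proofs

Write $\ell=\log n$. Inequalities are asserted for large $n$. The positive constants $C$ and $c$ do not depend on $n$ or on $f\in\Sigma(s,B)$.

Let $\mathscr T_N$ be the space of real trigonometric polynomials of degree at most $N$. Let $S_N$ be the Fourier projection onto $\mathscr T_N$, and let $V_p$ be the de la Vallée Poussin mean, which maps into $\mathscr T_{2p}$ and preserves integrals. We use the following classical inequalities (DeVore and Lorentz 1993). For $v\in\mathscr T_N$,

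$$\|v'\|\le N\|v\|,\qquad\|v'\|_\infty\le N\|v\|_\infty,\qquad\|v\|_\infty\le C\sqrt N\|v\|.\tag{4}$$

For integers $0\le j<s$,

$$\|(u-V_pu)^{(j)}\|_\infty\le Cp^{j-s}\|u\|_{(s)}.\tag{5}$$

In particular, $\Delta_iu=V_{2^i}u-V_{2^{i-1}}u$ belongs to $\mathscr T_{2^{i+1}}$, and $\|\Delta_iu\|_\infty\le C2^{-is}\|u\|_{(s)}$.

Finally, let $\mathscr C(b)=\bigcup_M\mathscr G(M,b^2)$ and $N(b)=\lceil b\ell^{3/4}\rceil$.

**Lemma 1.** a) *We have $\|q_{0,\kappa}\|_\infty\le C(1+\sqrt\kappa)$ and $\int_{-\pi}^\pi\theta^2q_{0,\kappa}(\theta)d\theta\le C/\kappa$.*

b) *For fixed $j$, we have $\|(g-S_Ng)^{(j)}\|_\infty\le n^{-2}$ whenever $\ell\le b\le\sqrt n$, $g\in\mathscr C(b)$ and $N\ge N(b)$.*

c) *For each $R\ge1$ there is $D\ge1$ with the following property. Every $v\in\mathscr T_{2p}$ with $0<\max v\le R\min v$ equals $q_{0,Dp^2}*w$ for some nonnegative $w\in\mathscr T_{2p}$.*

**Proof:** Part a) follows from $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ on $[-\pi,\pi]$.

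For b), shifting the contour in the integral defining $I_k$ gives, for $y>0$,

$$I_k(\kappa)\le e^{-|k|y}I_0(\kappa\cosh y)\le e^{-|k|y+\kappa(\cosh y-1)}I_0(\kappa).$$

Take $y=\sqrt\ell/b\le1$, so that $\cosh y-1\le y^2$. The $k$th Fourier coefficient of $g$ then has modulus at most $ne^{-|k|y}$. Since $Ny\ge\ell^{5/4}$ and $1/y\le\sqrt n$,

$$\sum_{|k|>N}|k|^jne^{-|k|y}\le Cn^{1+(j+1)/2}\exp(-\ell^{5/4}/2)\le n^{-2}.$$

For c), let $Av=v-q_{0,Dp^2}*v$. By Taylor's formula, symmetry, part a) and (4), the operator $A$ has norm at most $C/D$ on $(\mathscr T_{2p},\|\cdot\|_\infty)$. Choose $D$ so that this is at most $1/(R+1)$. Then $w=\sum_{i\ge0}A^iv$ solves the convolution equation, and $\|w-v\|_\infty\le\|v\|_\infty/R\le\min v$. ■

The correction in c) is a periodic version of the one used for normal mixtures by Kruijer, Rousseau, and van der Vaart (2010).

For a deterministic bounded function $a$, possibly depending on $n$, put

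$$Z_N(a)=\sup\big\{|(P_n-P)(av)|:\ v\in\mathscr T_N,\ \|v\|\le1\big\}.$$

**Lemma 2.** a) *We have $\mathrm EZ_N(a)^2\le C\|a\|_\infty^2N/n$.*

b) *If $N_1\to\infty$, then with probability tending to one, $Z_N(a)^2\le C\|a\|_\infty^2N/n$ for all $N\ge N_1$.*

c) *If $N=o(\sqrt n)$ and $\|a\|_\infty\le C$, then $|(P_n-P)(av^2)|\le o_p(1)\|v\|^2$ uniformly in $v\in\mathscr T_N$.*

**Proof:** Suppose $\|a\|_\infty=1$. In an orthonormal basis of $\mathscr T_N$ we have $Z_N(a)=|n^{-1}\sum_iY_i|$. The vectors $Y_i$ are independent and centred, with $|Y_i|^2\le CN$ and $\mathrm E(Y_i\cdot y)^2\le C|y|^2$ for all $y$. This gives a). Moreover,

$$nZ_N(a)^2\le CN+\frac1n\sum_{i\ne j}Y_i\cdot Y_j,$$

and the last term is centred with variance at most $CN$. Hence $\mathrm P(nZ_N(a)^2>(C+1)N)\le C/N$. Summing over powers of two and using monotonicity in $N$ proves b).

For c), inequality (4) bounds the left side by $C\sqrt NZ_{2N}(a)\|v\|^2=O_p(N/\sqrt n)\|v\|^2$. ■

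From now on $R=12B^2$, and $D$ is given by Lemma 1c). We let $m$ be the largest power of two not exceeding $\nu_n/\sqrt D$, and put $N_*=\lceil m\ell^2\rceil$. Since $s>1/2$ and $\xi<1/2$,

$$N_*\le Cn\varepsilon_n^2\quad\text{and}\quad N_*\varepsilon_n^2\to0.\tag{6}$$

**Proof of Theorem 1:** We first construct a competitor. By (5) and Lemma 1c), $V_mf=q_{0,Dm^2}*w$ for a density $w\in\mathscr T_{2m}$. Put $M_0=\lceil m\ell\max(1,\sqrt D/\lambda_n)\rceil$ under (C.1), and $M_0=\lceil m\ell\rceil$ under (C.2). With $\mu_j=2\pi j/M_0$, let

$$g_0=\frac{2\pi}{M_0}\sum_{j=1}^{M_0}w(\mu_j)\,q_{\mu_j,Dm^2}.$$

Because $M_0>4m$, the Fourier coefficients of $g_0$ and $V_mf$ agree up to order $M_0/2$. In particular, the weights sum to one. The pair $(M_0,g_0)$ is admissible in (2), and Lemma 1b) and (5) give

$$\lambda_nM_0\le Cm\ell^2,\qquad\|g_0-f\|_\infty\le C\varepsilon_n.$$

Hence $1/(2B)\le g_0\le2B$.

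Let $b^2=\max\{\kappa_n(M_0),\kappa_n(\hat M)\}$ and $N=N(b)$. Then $b_n\le b\le\bar b$, where $\bar b=\sqrt n/\ell$ under (C.1) and $\bar b=n^\xi$ under (C.2). In both cases

$$N(\bar b)\{\varepsilon_n^2+N(\bar b)/n\}\to0.\tag{7}$$

Put $d=\hat f-g_0$ and $x=\|d\|$. By Lemma 1b), $\|d-S_Nd\|_\infty\le2n^{-2}$. Also $P(d/g_0)=\int d(f-g_0)/g_0$, because $\int d=0$. Therefore Lemma 2 and (4) give, with probability tending to one,

$$P_n(d/g_0)\le C\big(\varepsilon_n+\sqrt{N/n}\big)x+Cn^{-2},$$

$$P_nd^2\ge cx^2-Cn^{-4},\qquad\|d\|_\infty\le C\sqrt Nx+2n^{-2}.$$

Now use $\log(1+z)\le z-z^2/\{2(1+|z|)\}$, valid for $z>-1$. We obtain

$$\frac{\mathcal L_n(\hat f)-\mathcal L_n(g_0)}n\le C\big(\varepsilon_n+\sqrt{N/n}\big)x-\frac{cx^2}{1+\sqrt Nx}+Cn^{-2}.$$

Considering separately $\sqrt Nx\le1$ and $\sqrt Nx>1$, and using (7) in the second case, we bound the right side by

$$C(\varepsilon_n^2+N/n)-c\min\{x^2,x/\sqrt N\}.$$

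By (2), the left side is at least $\lambda_n(\hat M-M_0)/n$. Furthermore, $N\le Cm\ell^2+\ell^{-1/4}\lambda_n\hat M$, and the last term can be absorbed by the penalty. Thus

$$\lambda_n\hat M+n\min\{x^2,x/\sqrt N\}\le Cn\varepsilon_n^2.\tag{8}$$

Under (C.1) we have $n\varepsilon_n^2\le Cm\ell^2$, so (8) gives $b\le Cm\ell$. Under (C.2) this bound is immediate. Consequently $N\le N_*$, and (6) and (8) yield $x\le C\varepsilon_n$.

Finally, write

$$r:=\hat f-f=\hat v+(\hat f-S_{N_*}\hat f)+(V_mf-f),\tag{9}$$

where $\hat v=S_{N_*}\hat f-V_mf$ belongs to $\mathscr T_{N_*}$ and $\|\hat v\|\le C\varepsilon_n$. The bounds on the derivatives follow from (4), (5) and Lemma 1b). ■

By (6), the event of Theorem 1 implies $\|r\|_\infty=o(1)$, and hence $\hat f\ge1/(2B)$. Define the linear functional

$$\Lambda(v)=P_n(v/\hat f)-\int v.$$

**Lemma 3.** *On the event of Theorem 1, for all integers $1\le p\le m$ and all $v\in\mathscr T_{2p}$ with $0<\max v\le R\min v$,*

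$$\Lambda(v)\le C\|v\|_\infty\sqrt{p\lambda_{n,p}/n},$$

*where $\lambda_{n,p}=\lambda_n$ if $Dp^2\le b_n^2$, and $\lambda_{n,p}=\ell$ otherwise.*

**Proof:** By homogeneity we may assume that $v$ is a density, so that $v\le R/(2\pi)$. Write $v=q_{0,Dp^2}*w$ as in Lemma 1c). Keeping the sample fixed, draw $\mu_1,\dots,\mu_p$ independently from $w$, and put

$$\bar q=\frac1p\sum_{j=1}^pq_{\mu_j,Dp^2}.$$

Let $\mathrm E^*$ denote expectation over these draws. By Lemma 1a), for every $\theta$,

$$\mathrm E^*\bar q(\theta)=v(\theta),\qquad\mathrm E^*\bar q(\theta)^2\le v(\theta)^2+p^{-1}\|q_{0,Dp^2}\|_\infty v(\theta)\le C.\tag{10}$$

Put $K=p$ if $Dp^2\le b_n^2$, which is always the case under (C.2). Otherwise put $K=p+\lceil\sqrt Dp\ell/\lambda_n\rceil$. Then $\lambda_nK\le Cp\lambda_{n,p}$. For $0<\tau\le1/2$, the mixture $(1-\tau)\hat f+\tau\bar q$ is admissible at order $\hat M+K$. Under (C.1) this uses $\lambda_n(\hat M+K)\le Cm\ell^2\le\sqrt n$.

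By (2), and since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,

$$\frac{\lambda_nK}n\ge P_n\log\big\{1+\tau(\bar q/\hat f-1)\big\}\ge\tau\Lambda(\bar q)-\tau^2P_n(\bar q/\hat f-1)^2.$$

Taking $\mathrm E^*$ and using (10), we get $\Lambda(v)\le\lambda_nK/(n\tau)+C\tau$. Choose $\tau=(\lambda_nK/n)^{1/2}$, or let $\tau\to0$ if $\lambda_n=0$. ■

**Proof of Theorem 2:** Decreasing $t$ if necessary, we assume $1/2<t\le\min(s,1)$. We work on the event of Theorem 1. All bounds below are uniform over $\|\varphi\|_{(t)}\le1$.

*Step 1: linearisation.* We show that

$$\Lambda\big(V_m(\varphi f)\big)=P_n\varphi-\int\varphi\hat f+o_p(n^{-1/2}).\tag{11}$$

Let $v=V_m(\varphi f)$, which is bounded by (5). The identity $1/\hat f=1/f-r/f^2+r^2/(f^2\hat f)$ gives

$$\Lambda(v)=(P_n-P)\frac vf-\int\frac{vr}f-(P_n-P)\frac{vr}{f^2}+P_n\frac{vr^2}{f^2\hat f}.$$

By (9), the third term has modulus at most

$$Z_{2N_*}(f^{-2})\|v\hat v\|+Z_{2m}\big((V_mf-f)f^{-2}\big)\|v\|+Cn^{-2}.$$

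This is $O_p(\varepsilon_n^2)$ by Lemma 2a) and (6). The fourth term is $O_p(\varepsilon_n^2)$ by (9) and Lemma 2c). Our assumptions give $\varepsilon_n^2\le Cm\ell^2/n=o(n^{-1/2})$.

It remains to replace $v/f$ by $\varphi$ in the first two terms. In the second, the error is at most

$$Cm^{-t}\varepsilon_n\le Cm^{1/2-t}\ell\,n^{-1/2}=o(n^{-1/2}).$$

In the first, since $\varphi f-v=\sum_{2^i>m}\Delta_i(\varphi f)$, the error is at most $C\sum_{2^i>m}2^{-it}Z_{2^{i+1}}(1/f)$. The expectation of this sum is $O(m^{1/2-t}n^{-1/2})$. As $(P_n-P)\varphi-\int\varphi r=P_n\varphi-\int\varphi\hat f$, we have proved (11). The choice $\varphi=1$ gives

$$\Lambda(V_mf)=o_p(n^{-1/2}).\tag{12}$$

*Step 2: decomposition into nonnegative pieces.* Let $\delta=1/(2B^2)$, and let $F$ be either of the functions $f\pm\delta\varphi f$. Then $1/(2B)\le F\le2B$ and $\|F\|_{(t)}\le C$. Hence $\|\Delta_iF\|_\infty\le\beta_i:=C_12^{-it}$ for a constant $C_1$. Choose a fixed $i_0$ so large that

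$$\|F-V_{2^{i_0}}F\|_\infty+2\sum_{i>i_0}\beta_i\le\frac1{4B}$$

for all such $F$. With the sums taken over $i_0<i\le\log_2m$, write

$$V_mF=\Big(V_{2^{i_0}}F-2\sum_i\beta_i\Big)+\sum_i(\Delta_iF+2\beta_i).$$

The first piece lies between $1/(4B)$ and $3B$, and the $i$th piece lies between $\beta_i$ and $3\beta_i$. Lemma 3 therefore applies to each of them, with $p=2^{i_0}$ and $p=2^i$ respectively. Since $t>1/2$,

$$\sqrt n\,\Lambda(V_mF)\le C\sum_{i\ge i_0}2^{i(1/2-t)}\sqrt{\lambda_{n,2^i}}\le C\sqrt{\lambda_n}+Cb_n^{1/2-t}\sqrt\ell.$$

The last term tends to zero, because $b_n$ grows faster than any power of $\ell$. Using both signs in the definition of $F$, we obtain

$$\delta\sqrt n\,\big|\Lambda(V_m(\varphi f))\big|\le C\sqrt{\lambda_n}+o(1)-\sqrt n\,\Lambda(V_mf).$$

The theorem follows from (11) and (12). ■

**Proof of Theorem 3:** The assumptions imply that $m\le n^\gamma$ for some $\gamma<1/(4k+2)$, and that $\varepsilon_n^2\le Cm\ell^2/n$. On the event of Theorem 1 we thus have, for $j\le k$,

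$$\|r^{(j)}\|^2\le Cm^{2k+1}\ell^{4k+2}/n=o(n^{-1/2}),\qquad\|r^{(j)}\|_\infty=o(1).$$

Taylor's formula on a fixed compact subset of the domain of $\psi$, followed by integration by parts, gives

$$T(\hat f)-T(f)=\int\varphi_fr+o_p(n^{-1/2}).$$

Now $\int\varphi_fr=(P_n-P)\varphi_f+(\int\varphi_f\hat f-P_n\varphi_f)$. Since $\|\varphi_f\|_{(s-2k)}\le C$ and $s-2k>1/2$, Theorem 2 completes the proof. ■

**Proof of Theorem 4:** We have $\hat h/h^*=\{\theta_2(\hat f)/\theta_2(f)\}^{-1/5}$, so it suffices to study $\theta_2(\hat f)$. Under the conditions of a), Theorem 1 gives

$$\|r''\|=O_p\big(\ell^4m^{2-s}+\ell^5m^{5/2}n^{-1/2}\big)=o_p(1).$$

The bound (3) and part c) follow from Theorem 3 with $k=2$ and $\varphi_f=2f^{(4)}$.

For the first assertion of b), write

$$\theta_2(\hat f)-\theta_2(f)=\|r''\|^2+2\int(f-V_mf)''r''+2\int(V_mf)^{(4)}r.$$

The first two terms are $O_p(\ell^8m^{4-2s})$. Fix $t\in\,]1/2,1]$. As $4+t>s$, summing over the blocks $\Delta_if$ and using (4) gives $\|(V_mf)^{(4)}\|_{(t)}\le Cm^{4+t-s}$. By Theorem 2 and Chebyshev's inequality, the third term is

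$$O_p\big(m^{4+t-s}\sqrt{\ell/n}\big)=O_p\big(m^{4-2s+(t-1/2)}\big).$$

It remains to take $t$ close enough to $1/2$. ■

**Proof of Theorem 5:** Put $e(\theta)=(\cos\theta,\sin\theta)$. We index the von Mises densities by $\zeta=\kappa e(\mu)\in\mathbb R^2$, so that $q_\zeta$ is proportional to $\exp(\zeta\cdot e(\theta))$. Write $f_0=\sum_{j=1}^{M_0}\alpha_jq_{\zeta_j}$, with positive weights and distinct $\zeta_j$. In this proof $M_0$ denotes the order of $f_0$.

*Step 1: two algebraic facts.* The first is the following.

(i) Densities $q_\zeta$ with distinct parameters are linearly independent over the trigonometric polynomials.

Indeed, a linear relation extends to complex arguments $\theta_0+\mathrm iy$. There $|q_\zeta|$ is proportional to $\exp(\zeta\cdot e(\theta_0)\cosh y)$. Choose $\theta_0$ so that the numbers $\zeta\cdot e(\theta_0)$ are distinct. As $y\to\infty$, the modulus of a nonzero trigonometric polynomial is asymptotic to $ce^{ky}$ for some integer $k$. Among the terms with a nonzero coefficient, the one with the largest $\zeta\cdot e(\theta_0)$ then dominates the others, which is impossible.

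(ii) If mixtures of bounded order converge uniformly to $f_0$, then each $\zeta_j$ is approached by one of their parameters. If their order is at most $M_0$, it is eventually equal to $M_0$, and their weights and parameters converge to those of $f_0$ after relabelling.

To see this, extract from any subsequence a further one along which the weights converge and each component tends to a von Mises law or to a point mass. The point masses have zero limiting weight, and (i) identifies the remaining terms.

*Step 2: the perturbation.* Let $\langle v,w\rangle_*=\int vw/f_0$, with norm $\|\cdot\|_*$. Let $W$ be the span of the functions $q_{\zeta_j}$, $q_{\zeta_j}\cos$ and $q_{\zeta_j}\sin$, for $j\le M_0$.

We claim that $f_0f_0^{(4)}\notin W$. This function is a combination of the densities $q_{\zeta_j+\zeta_{j'}}$ with trigonometric polynomial coefficients. Let $\zeta_1\neq0$ have maximal length. Then $2\zeta_1$ differs from every $\zeta_j$ and arises only from $j=j'=1$. Its coefficient is a nonzero multiple of $q_{\zeta_1}^{(4)}/q_{\zeta_1}$, so the claim follows from (i).

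Let $u$ be the component of $f_0f_0^{(4)}$ orthogonal to $W$, multiplied by a positive constant so that $\|u\|_*=1/4$. Then $u$ is analytic, $\int u=\langle u,f_0\rangle_*=0$, and $\int uf_0^{(4)}>0$. Hence, for some $c_1>0$,

$$\theta_2(f_n)-\theta_2(f_0)=c_1\sqrt{\ell/n}+O(\ell/n).\tag{13}$$

In Steps 2–4, $P$ refers to $f_n$. For every $s$, the $f_n$ eventually lie in a fixed class $\Sigma(s,B)$. Apply Theorem 1 with $s\ge5$, and with $\xi\ge1/(2s+1)$ in case (C.2). With probability tending to one, $\hat M\le n^{1/10}$ and $\hat f\in\mathscr C(n^{1/10})$. Moreover, $d=\hat f-f_0$ satisfies $\|d\|_\infty=o_p(1)$.

Put $N=N(n^{1/10})$ and $x=\|d\|_*$. Expanding the logarithm and using Lemmas 1b) and 2c), we get

$$\frac{\mathcal L_n(\hat f)-\mathcal L_n(f_0)}n\le(P_n-P)\frac d{f_0}+\sqrt{\frac\ell n}\,\langle d,u\rangle_*-\Big(\frac12-o_p(1)\Big)x^2+Cn^{-2}.\tag{14}$$

*Step 3: BIC adds no component.* Let $p=\lceil\ell/\sqrt{\log\ell}\,\rceil$, so that $p=o(\ell)$ and $1/p!$ is smaller than any power of $1/n$. For $z\in\mathbb Z^2$ put $E_z=q_z\mathscr T_p$. Suppose $|\zeta|\le n^{1/5}$ and $|\zeta-z|\le1$. Expanding $\exp((\zeta-z)\cdot e(\theta))$ to order $p$ shows that $q_\zeta$ is within $n^{-3}$ of $E_z$ in the uniform norm.

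Consequently, if $\hat M=M=M_0+K$ with $K\ge1$, then $d$ is uniformly within $Cn^{-2}$ of a space

$$S_N\big(E_{z_1}+\dots+E_{z_M}+\mathbb Rf_0\big)\subset\mathscr T_N.\tag{15}$$

Since $M\le(M_0+1)K$, its dimension is $o(K\ell)$, uniformly in $K$.

For each $K$, at most $n^{K/2}$ such spaces are needed. There are at most $Cn^{2/5}$ choices for each $z_i$. If $M\ge6M_0$, then $K/2\ge5M/12$, and so $(Cn^{2/5})^M\le n^{K/2}$. If $M<6M_0$, then by (ii), with probability tending to one, $M_0$ of the $z_i$ lie in a fixed disc. This leaves at most $C(Cn^{2/5})^K\le n^{K/2}$ choices.

The $\|\cdot\|_*$ unit sphere of each space (15) has a $1/10$-net with $n^{o(K)}$ points. For a point $v$ of the net, $P(v/f_0)^2\le1+o(1)$ and $\|v/f_0\|_\infty\le C\sqrt N$. Since $NK\ell/n\to0$ for $K\le n^{1/10}$, Bernstein's inequality gives

$$\mathrm P\Big((P_n-P)(v/f_0)>\sqrt{1.2K\ell/n}\Big)\le n^{-(0.6-o(1))K}.$$

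The sum of these probabilities over the nets, the spaces and $1\le K\le n^{1/10}$ tends to zero. Passing from the nets to the spheres costs a factor $1/0.9$, and $1.2/0.81<3/2$. Therefore, with probability tending to one, $\hat M=M_0+K$ with $K\ge1$ implies

$$(P_n-P)(d/f_0)\le\sqrt{3K\ell/(2n)}\;x+Cn^{-2}.$$

Insert this in (14), use $\langle d,u\rangle_*\le x/4$, and maximise over $x$. We obtain

$$\mathcal L_n(\hat f)-\mathcal L_n(f_0)\le\Big(\frac12+o_p(1)\Big)\Big(\sqrt{\frac{3K}2}+\frac14\Big)^2\ell+o(1)\le\big(1.1+o_p(1)\big)K\ell.$$

But $(M_0,f_0)$ is admissible in (2), so the left side is at least $\frac32K\ell$. Hence $\mathrm P(\hat M\le M_0)\to1$.

*Step 4: the fit does not follow the perturbation.* By (ii), $\mathrm P(\hat M=M_0)\to1$, and the fitted weights and parameters converge in probability to those of $f_0$. The parametrisation is smooth. Its differential at $f_0$ takes values in $W$, and is injective by (i). Thus, with probability tending to one,

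$$\|d\|_{(3)}\le Cx,\qquad|\langle d,u\rangle_*|\le Cx^2.$$

By Lemma 2a) and the decomposition into blocks $\Delta_i$, we have $\sup_{\|\varphi\|_{(1)}\le1}|(P_n-P)\varphi|=O_p(n^{-1/2})$. The left side of (14) is nonnegative when $\hat M=M_0$, so

$$0\le O_p(n^{-1/2})\,x-\big(\tfrac12-o_p(1)\big)x^2+Cn^{-2}.$$

It follows that $x=O_p(n^{-1/2})$, and hence $\theta_2(\hat f)=\theta_2(f_0)+O_p(n^{-1/2})$. Together with (13), this proves a).

*Step 5: fixed densities.* Let $U_j$ be the set of non-uniform, positive, infinitely differentiable densities $f$ such that

$$\mathrm P_f\big(\sqrt n\,|\hat h/h^*(f)-1|>a_n\big)>1-1/j\quad\text{for some }n\ge j.$$

For fixed $n$, the law of the sample is continuous in $f$ in total variation, and $h^*(f)$ is continuous too. As both inequalities are strict, $U_j$ is open.

Non-uniform finite von Mises mixtures are dense. Indeed, $q_{0,\kappa}*f\to f$ with all derivatives as $\kappa\to\infty$, and for fixed $\kappa$ the normalised Riemann sums of this convolution converge with all derivatives. For such a mixture $f_0$, the densities $f_n$ of part a) converge to $f_0$ and belong to $U_j$ for large $n$. So $U_j$ is dense. Every density in $\bigcap_jU_j$ has the property stated in b). ■
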